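# The Exact Worst-Case Gain from Misreporting in Proportionally Fair Binary Symmetric and Gaussian Broadcast Channels

Claude

*Autonomous unpublished manuscript*

*Abstract* — We study the channel reporting game of Su and van der Schaar, extended to $n$ users who share a superposition code under proportional fairness. For every $n\ge2$, we determine the worst-case factor by which a single user can raise its rate through a false report, with the other reports held fixed. On the binary symmetric broadcast channel this factor is an explicit ratio of two entropies. It is about 1.120 for two users, 1.169 for eight and 1.135 for a hundred, and it equals $1+(1+o(1))/\ln n$. On the Gaussian broadcast channel it is exactly $2-1/n$. For the binary channel we also show that the largest relative benefit of side information about the other reports is of order $1/\ln n$, and that one bit can achieve this order.

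## I. INTRODUCTION

A transmitter that allocates rates from channel feedback gives its receivers a reason to lie. Su and van der Schaar [1] examined this for two users of a binary symmetric broadcast channel under proportional fairness. They found that a user profits from imitating its competitor's report, and hence from side information about that report. False feedback has also been studied for opportunistic schedulers [2], and proportional fairness with honest users for Gaussian channels [3]. In fair division, the worst-case factor gained by lying is called the *incentive ratio*. For proportional fairness it equals 2 in linear Fisher markets [4], in cake cutting [5] and for general concave utilities [6], and [5] gives an $n$-agent example approaching $2-1/n$. In sufficiently regular large economies the gain vanishes [7].

These results leave open how much the behavior found in [1] is worth. To our knowledge, the best bound available for that game is the general factor 2. In this letter we give the exact value for every number of users, together with the worst instance. Competition turns out to help very little: the ratio is larger with a hundred users than with two, and it tends to one only logarithmically. On the Gaussian channel it increases with $n$. We then determine the order of the largest benefit of side information on the binary channel.

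## II. THE $n$-USER INTERACTION FOR LAYERED BROADCAST CHANNELS

There are $n\ge2$ *users* and a *resource manager*. Each user has a binary symmetric channel (BSC) with private crossover probability $p\in[0,\frac12)$ and announces some $p'\in[0,\frac12)$. The manager sorts the users from the least to the most noisy report, breaking ties arbitrarily. It then chooses the parameters $0=\beta_0\le\dots\le\beta_n=\frac12$ of a superposition code [8]. The user in position $k$ obtains

$$R=H(\beta_k*p)-H(\beta_{k-1}*p),\tag{1}$$

where $H$ is the binary entropy in nats and $\beta*p=\beta(1-p)+(1-\beta)p$. The manager maximizes the product of the rates (1), evaluated at the reports.

For $n=2$ this is the model of [1]. As there, we take (1) at the true $p$ as the utility and leave rate adaptation aside. The *gain* $\gamma$ of a report is the resulting utility divided by the utility of the truthful report, with the other reports fixed. The *incentive ratio* is the supremum of $\gamma$ over the user's channel and all reports.

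It is convenient to describe layers by marginal rates, as in [9]. Call $s=(1-2p)^2\in(0,1]$ the *strength* of a user, and put $x=4\beta(1-\beta)$. Since $1-2(\beta*p)=\sqrt{s(1-x)}$, the derivative of $H(\beta*p)$ with respect to $x$ is

$$f_s(x)=\frac s2\,\psi\big(s(1-x)\big),\qquad \psi(y)=\frac{\operatorname{artanh}\sqrt y}{\sqrt y}=\sum_{m\ge0}\frac{y^m}{2m+1}.\tag{2}$$

Thus the manager chooses *cuts* $0=c_0\le\dots\le c_n=1$, and position $k$ yields the rate $\int_{c_{k-1}}^{c_k}f_s$.

The scalar Gaussian broadcast channel has the same form. There $s>0$ is the signal-to-noise ratio, $x$ is the cumulative fraction of power, and $f_s(x)=s/(2+2sx)$. Both families have the monotone likelihood ratio property, studied for cake cutting in [10]:

$$f_s/f_\sigma\ \text{ is nonincreasing whenever } s\ge\sigma.\tag{3}$$

This is immediate in the Gaussian case. For the BSC it follows from the next lemma, in which

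$$F_s(x)=\int_0^xf_s,\qquad M_s=\frac{F_s}{f_s},\qquad \lambda_s=-\frac{f_s'}{f_s},\qquad \eta(x)=x\lambda_1(x).$$

*Lemma 1:* For the BSC, the following hold on $(0,1]$.

(a) Each $f_s$ is decreasing and convex. For $s\ge\sigma$, the function $\lambda_s-\lambda_\sigma$ is nonnegative and nonincreasing.

(b) The function $\eta$ is nondecreasing, concave and at most $1/3$.

(c) The function $x^{1/3}f_s(x)$ is nondecreasing, and $x\le M_s(x)\le3x/2$.

(d) The functions $\eta f_1$ and $x^{-1/3}\eta(x)$ are nonincreasing.

*Proof:* Kaluza's theorem [11] states that if $a_0=1$, $a_m>0$ and $a_m^2\le a_{m-1}a_{m+1}$ for all $m\ge1$, then $1/\sum a_my^m=1-\sum_{m\ge1}\kappa_my^m$ with all $\kappa_m\ge0$. It applies to $\psi$. Comparing coefficients gives $\kappa_1=1/3$ and $\kappa_m\le a_m$, so the series converges on $[0,1)$. Since $\psi(y)\to\infty$ as $y\to1$, we have $\sum\kappa_m=1$.

Put $y=1-x$. The identity $2y\psi'+\psi=1/(1-y)$ gives

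$$\eta(x)=\frac{(1-y)\psi'(y)}{\psi(y)}=\frac{1/\psi(y)-(1-y)}{2y}=\frac12\sum_{m\ge2}\kappa_m(1-y^{m-1}).\tag{4}$$

This proves (b). Dividing by $1-y$ shows that $\psi'/\psi=\sum\ell_my^m$ with all $\ell_m\ge0$. Hence $\lambda_s(x)=\sum\ell_ms^{m+1}(1-x)^m$, which with (2) proves (a).

Next, $0\le x\lambda_s\le1/3$, so $1\le f_s(w)/f_s(x)\le(x/w)^{1/3}$ for $w\le x$. Integrating in $w$ completes (c). Finally,

$$2\eta f_1=(1-y)\psi'(y)=\sum_{m\ge0}\frac{y^m}{(2m+1)(2m+3)}$$

is nonincreasing in $x$. Dividing by $x^{1/3}f_1$ completes (d). ∎

For sorted reports $s_1\ge\dots\ge s_n$ and strictly increasing cuts, write $u_j=\int_{c_{j-1}}^{c_j}f_{s_j}$ and $g_j=f_{s_j}/u_j$. The next lemma specializes the price argument of Eisenberg and Gale [12] and the lattice argument of Topkis [13].

*Lemma 2:* For either channel, the manager's cuts are the unique solution of

$$g_j(c_j)=g_{j+1}(c_j),\qquad 1\le j<n.\tag{5}$$

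We have $g_j\ge g_{j+1}$ to the left of $c_j$ and $g_j\le g_{j+1}$ to its right. Consequently $\pi=\max_jg_j$ equals $g_k$ on $[c_{k-1},c_k]$. If some of the $s_j$ are lowered, no cut decreases.

*Proof:* An optimum exists and has positive rates, so it satisfies the first-order conditions (5). Conversely, (3) and (5) give the stated inequalities, and so $\int_0^1\pi=n$. Any other cuts, with rates $v_j$, then satisfy $\sum v_j/u_j\le n$. By the inequality of arithmetic and geometric means, $\prod v_j\le\prod u_j$. Equality requires $v=u$, which forces the same cuts.

Let $\Phi(c)=\sum\ln u_j$, and let $\hat\Phi$ be the corresponding function for the lowered strengths. Denote their maximizers by $c$ and $\hat c$. The mixed partial derivatives of $\Phi$ are nonnegative, so $\Phi$ is supermodular. By (3), $\partial\Phi/\partial c_j=g_j(c_j)-g_{j+1}(c_j)$ is nonincreasing in the strengths, so $\hat\Phi-\Phi$ is nondecreasing in each cut. With $\vee$ and $\wedge$ denoting coordinatewise maximum and minimum,

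$$\hat\Phi(c\vee\hat c)-\hat\Phi(\hat c)\ge\Phi(c\vee\hat c)-\Phi(\hat c)\ge\Phi(c)-\Phi(c\wedge\hat c)\ge0.$$

Uniqueness gives $c\vee\hat c=\hat c$. ∎

By (5), equal reports have equal $u_j$, so a truthful user's rate does not depend on tie-breaking. For the BSC, $\pi$ is decreasing and $\int_0^{c_k}\pi=k$. Hence every profile of reports satisfies

$$c_k\le k/n.\tag{6}$$

## III. GAIN OF THE BEST RESPONSE IN THE $n$-USER INTERACTION

Let $\beta^{(n)}$ be the unique root in $(0,\frac12)$ of $(1-2\beta)\ln\frac{1-\beta}{\beta}=4(n-1)H(\beta)$, and define

$$\Gamma_n=\frac{H\big(\frac12-\frac12\sqrt{1-1/n}\,\big)}{H(\beta^{(n)})}.\tag{7}$$

*Theorem 1:* For every $n\ge2$, the incentive ratio of proportional fairness on the binary symmetric broadcast channel is exactly $\Gamma_n$. Moreover, $\Gamma_n=1+(1+o(1))/\ln n$.

*Theorem 2:* For every $n\ge2$, the incentive ratio of proportional fairness on the scalar Gaussian broadcast channel is exactly $2-1/n$.

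A false report can move the user past many competitors and shift every cut. Our first step bounds its gain using only two adjacent densities of the truthful allocation. From now on, $c_j,u_j,g_j$ and $\pi$ refer to the profile in which the deviating user is truthful, and hats refer to the profile after the deviation. We write $\theta=1-1/n$.

*Lemma 3:* For either channel, suppose that a false report puts the user in position $k$ and has gain $\gamma>1$. Let $a=c_{k-1}$ and $b=c_k$.

(i) If the user understates its strength, then $k<n$, and some $d\in(b,\hat c_k]$ satisfies

$$\gamma-1=\int_b^dg_k\le\int_b^dg_{k+1}\le\frac{n-k}{n-k+1}\int_a^b(g_k-g_{k+1}).\tag{8}$$

(ii) If the user overstates its strength, then $k>1$ and

$$\gamma-1\le\frac{k-1}{k}\int_a^b(g_k-g_{k-1}).\tag{9}$$

*Proof:* In case (i), the user's truthful position is some $i\le k$. No sorted strength increases, and those in positions $j>k$ are unchanged. By Lemma 2, $\hat c_j\ge c_j$ for all $j$, and $g_i\le g_k$ on $[a,1]$. With $J=[\hat c_{k-1},\hat c_k]\subseteq[a,1]$, we obtain

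$$1<\gamma=\int_Jg_i\le\int_Jg_k.$$

Since $\int_a^bg_k=1$, it follows that $k<n$ and that $\int_a^dg_k=\gamma$ for some $d\in(b,\hat c_k]$.

Let $\omega=g_{k+1}(d)/g_k(d)$. By (3), $g_{k+1}-\omega g_k$ is nonpositive on $[a,d]$ and nonnegative on $[d,1]$. Its integral over $[a,d]$ is therefore at most its integral over $J$. As $\int_a^dg_k\le\int_Jg_k$, this gives $\int_a^dg_{k+1}\le\int_Jg_{k+1}$.

For $j>k$ put $r_j=\hat u_j/u_j$, so that $\hat g_j=g_j/r_j$. On $J$ we have $\hat g_{k+1}\le\hat g_k$, and $\int_J\hat g_k=1$. Hence

$$\int_a^dg_{k+1}\le r_{k+1}.\tag{10}$$

For $k<j<n$, condition (5) gives $r_j/r_{j+1}=g_j(\hat c_j)/g_{j+1}(\hat c_j)$. This is at most 1 because $\hat c_j\ge c_j$. Thus $r_{k+1}$ is the smallest of the $r_j$, and

$$(n-k)r_{k+1}\le\sum_{j>k}\int_{\hat c_{j-1}}^{\hat c_j}g_j\le\int_d^1\pi\le n-k-\int_b^dg_{k+1}.\tag{11}$$

Combining (10) and (11) gives the last inequality of (8). The first inequality holds because $g_k\le g_{k+1}$ on $[b,1]$.

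The only relation between the densities that we used is (3). It is preserved when we replace $x$ by $1-x$ and reverse the order of the strengths. This reflection turns (i) into (ii). ∎

*Proof of Theorem 2:* Lemma 3 gives $\gamma-1\le\theta$. For the lower bound, as in the example of [5], we arrange for part of the resource to be useful only to the deviator. Give it strength $S^n$, let all others report $S^{n-1}$, and let $S\to\infty$.

Write $c_1=S^{-\tau}$ and measure rates in units of $\frac12\ln S$. Uniformly in $\tau\ge0$, the deviator's rate tends to $(n-\tau)^+$. The total rate of the others, which they share equally, tends to $\min(\tau,n-1)$.

Under the truthful report, $\tau$ tends to the unique maximizer of $(n-\tau)^+\min(\tau,n-1)^{n-1}$, which is $n-1$. The deviator's rate tends to 1. Under the report $2S^{n-1}$, the first factor becomes $(n-1-\tau)^+$ and the maximizer is $(n-1)^2/n$. The deviator's rate then tends to $n-(n-1)^2/n=2-1/n$. ∎

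We now turn to the BSC. Put $t=4\beta^{(n)}(1-\beta^{(n)})$. This is the unique maximizer of $F_1(x)(1-x)^{n-1}$, and the definitions become

$$(1-\theta)t+\theta M_1(t)=\frac1n,\qquad \Gamma_n=\frac{F_1(1/n)}{F_1(t)}.\tag{12}$$

Let $\varepsilon=1-t/M_1(t)$. Integration by parts gives $\varepsilon=\int_0^t\eta f_1/F_1(t)$. By Lemma 1(b) and (d),

$$\eta(t)(1-\varepsilon)\le\varepsilon\le\eta(t)\le\tfrac13.$$

From (12), $1/n-t=\theta\varepsilon M_1(t)$ and $\frac23\le1-\varepsilon\le nt\le1$. On $[t,1/n]$, the density $f_1$ lies between $(nt)^{1/3}f_1(t)$ and $f_1(t)$. Therefore

$$(nt)^{1/3}\,\frac{\theta\,\eta(t)}{1+\eta(t)}\le\Gamma_n-1\le\theta\,\eta(t).\tag{13}$$

Since $\frac34(\frac23)^{1/3}>0.65$, we have in particular

$$\Gamma_n-1>0.65\,\theta\,\eta(t).\tag{14}$$

We distinguish two cases according to the position in which the deviator lands.

*Lemma 4:* For the BSC, a false report that puts the user in position $k=1$ has gain $\gamma\le\Gamma_n$.

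*Proof:* Assume $\gamma>1$. By Lemma 3 the user understates its strength $s$, so it is also first when truthful. Hence $\gamma=F_s(d)/F_s(b)$, where $b<d\le1/n$ by (6).

First, we eliminate the competitors by showing that

$$d\le(1-\theta)b+\theta M_s(b).\tag{15}$$

Inequality (8) reads $\int_b^dg_2+\theta\int_0^bg_2\le\theta$. Suppose that (15) fails. Since $\theta(M_s(b)-b)\le\theta b/2<\sqrt\theta\,b$, we can choose $h$ with

$$\theta(M_s(b)-b)<h\le\min(d-b,\sqrt\theta\,b).$$

The convex function $g_2$ lies above its tangent at $b$, and $g_2(b)=g_1(b)=1/M_s(b)$. Thus

$$\int_b^{b+h}g_2+\theta\int_0^bg_2\ \ge\ \frac{h+\theta b}{M_s(b)}+|g_2'(b)|\,\frac{\theta b^2-h^2}{2}\ >\ \theta,$$

a contradiction. This proves (15).

Second, we compare (15) with (12) on a common scale. For $v\in(0,1]$ define

$$M(v)=\frac{M_s(vd)}{d},\quad \lambda(v)=d\,\lambda_s(vd),\quad M_*(v)=nM_1(v/n),\quad \lambda_*(v)=\frac{\lambda_1(v/n)}{n}.$$

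Both pairs $(M,\lambda)$ and $(M_*,\lambda_*)$ satisfy

$$M(v)=\int_0^v e^{\int_w^v\lambda}\,\mathrm dw,\qquad M'=1+\lambda M,\qquad v\le M\le\frac{3v}2,\qquad 0\le\lambda\le\frac1{3v}.\tag{16}$$

Put $z=b/d$, $z_*=nt$ and $\varphi=1/M-1/M_*$. Since $(\ln F_s)'=1/M_s$,

$$\ln\Gamma_n-\ln\gamma=\int_{z_*}^z\frac{\mathrm dv}{M_*(v)}-\int_z^1\varphi(v)\,\mathrm dv.\tag{17}$$

Condition (15) becomes $1\le(1-\theta)z+\theta M(z)$. Together with $z<1$ and $M(z)\le3z/2$, this yields

$$M(z)\ge1,\qquad z\ge\frac1{1+\theta/2}\ge\frac23,\qquad \frac{\theta}{1+\theta/2}\ge2(1-z).\tag{18}$$

To bound the second integral in (17), consider

$$\delta(v)=\lambda_*(v)-\lambda(v)=\int_d^{1/n}\eta'(vw)\,\mathrm dw+d\,\big(\lambda_1(vd)-\lambda_s(vd)\big).$$

By Lemma 1(a) and (b), $\delta$ is nonnegative and nonincreasing. By (16), $\Delta=M_*-M$ is nonnegative, tends to 0 as $v\to0$, and satisfies $\Delta'=\delta M_*+\lambda\Delta$. Hence

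$$\Delta(v)\ge\int_0^v\delta(w)w\,\mathrm dw\ge\tfrac12\delta(v)v^2,\qquad\text{and so}\qquad v\Delta'\le\tfrac32\delta v^2+\tfrac13\Delta\le\tfrac{10}3\Delta.$$

Also, $vM'/M$ and $vM_*'/M_*$ are both at least $2/3$. Since $\varphi=\Delta/(MM_*)$, we get $v\varphi'\le2\varphi$. Thus $\varphi(v)\le\varphi(z)(v/z)^2$ for $v\ge z$. Using $z\ge2/3$,

$$\int_z^1\varphi\le(1-z)\varphi(z)\,\frac{1+z+z^2}{3z^2}\le\frac{19}{12}(1-z)\varphi(z).\tag{19}$$

To bound the first integral, consider the function $(1-\theta)v+\theta M_*(v)$. Its slope lies in $[1,1+\theta/2]$. It equals 1 at $z_*$ by (12), and it is at least $1+\theta\Delta(z)$ at $z$. By (18), $z-z_*\ge2(1-z)\Delta(z)$. Since $M_*$ is increasing and $M(z)\ge1$,

$$\int_{z_*}^z\frac{\mathrm dv}{M_*(v)}\ge\frac{2(1-z)\Delta(z)}{M_*(z)}\ge2(1-z)\varphi(z).\tag{20}$$

By (19) and (20), the difference (17) is nonnegative. ∎

*Lemma 5:* For the BSC, a false report that puts the user in a position $k\ge2$ has gain $\gamma<\Gamma_n$.

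*Proof:* Assume $\gamma>1$. By (6) and $nt\ge2/3$, we have $b\le(3k/2)t$. Lemma 1(b) and (d) then give

$$\eta(b)\le(3k/2)^{1/3}\eta(t).\tag{21}$$

Let $P(x)=\int_0^x\pi$. By Lemma 1(c), $x^{1/3}\pi(x)$ is nondecreasing. Hence $P\le\frac32x\pi$, so $x^{-2/3}P(x)$ is nondecreasing. As $P(a)=k-1$, we get $x/a\le(P(x)/(k-1))^{3/2}$ on $[a,b]$. The substitution $w=P(x)$ gives

$$I_k:=\int_a^b g_k(x)\ln\frac xa\,\mathrm dx\le\frac32\int_{k-1}^k\ln\frac{w}{k-1}\,\mathrm dw\le\begin{cases}0.58,&k=2,\\[2pt] \dfrac{3}{4(k-1)},&k\ge3.\end{cases}\tag{22}$$

Note also that $0\le\lambda_s(x)\le\eta(b)/x$ on $[a,b]$ for every $s$. There are two cases.

- Suppose that the user understates. On $[a,b]$ we have $g_{k+1}\ge g_{k+1}(b)=g_k(b)$. By (8) and integration by parts,
$$\gamma-1\le\theta\int_a^b(x-a)\lambda_{s_k}g_k\le\theta\,\eta(b)\int_a^b\Big(1-\frac ax\Big)g_k.$$
For $k=2$, the last integral is at most $\int_1^2(1-w^{-3/2})\,\mathrm dw=\sqrt2-1$. For $k\ge3$ it is at most $I_k$. After multiplication by $(3k/2)^{1/3}$, these bounds are below $0.60$ and $0.62$, respectively. So (21) gives $\gamma-1\le0.62\,\theta\,\eta(t)$, and (14) applies.

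- Suppose that the user overstates. Since $g_{k-1}(a)=g_k(a)$, on $[a,b]$ we have
$$g_{k-1}/g_k\ge(a/x)^{\eta(b)}\ge1-\eta(b)\ln(x/a).$$
By (9), (21) and (22),
$$\gamma-1\le\frac{k-1}k\,I_k\,\eta(b)\le0.42\,\eta(t).$$
For $n\ge3$ this is at most $0.63\,\theta\,\eta(t)$, and (14) applies. For $n=2$, the first inequality gives $\gamma-1\le0.29/3<0.1$. On the other hand, $\frac34\ln7<4H(\frac18)$ shows that $\beta^{(2)}<\frac18$, so $\Gamma_2>0.416/0.377>1.1$. ∎

*Proof of Theorem 1:* Lemmas 4 and 5 give the upper bound. For the lower bound, let the deviator be noiseless, let all others report strength $\sigma$, and let $\sigma\to0$. If the deviator reports $s>\sigma$, the first cut maximizes

$$F_s(x)\big(F_\sigma(1)-F_\sigma(x)\big)^{n-1}.$$

By (2), $2F_\sigma(x)/\sigma\to x$ uniformly. For the truthful report $s=1$, the cut therefore tends to $t$. For the report $s=2\sigma$, it tends to the maximizer $1/n$ of $x(1-x)^{n-1}$. The gain tends to $F_1(1/n)/F_1(t)=\Gamma_n$.

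Finally, $\psi(1-x)\sim\frac12\ln(1/x)$ as $x\to0$, so (4) gives $\eta(t)\sim1/\ln n$. Since $1-\eta(t)\le nt\le1$, the asymptotic formula follows from (13). ∎

By continuity, the supremum is unchanged if crossover probabilities must be positive and distinct, as in [1]. The extremal deviations in Theorems 1 and 2 preserve the order of the users, so the resulting rates are achievable on the true channel. Table I evaluates the two formulas.

TABLE I. INCENTIVE RATIOS, ROUNDED TO THREE DECIMALS

| $n$ | 2 | 3 | 5 | 8 | 100 | 1000 | $10^6$ |
|---|---|---|---|---|---|---|---|
| BSC | 1.120 | 1.150 | 1.166 | 1.169 | 1.135 | 1.105 | 1.061 |
| Gaussian | 1.500 | 1.667 | 1.800 | 1.875 | 1.990 | 1.999 | 2.000 |

The slow decay has a simple interpretation. The manager sizes the innermost layer by its owner's marginal rate at the edge of that layer. For a noiseless user this marginal rate is about $\frac14\ln(4/x)$, which falls short of the average over the layer by a fraction of about $1/\ln(1/x)$. A nearly useless channel has an almost constant marginal rate. By claiming such a channel, the noiseless user hides the shortfall and enlarges its layer by that fraction. Additional competitors shrink $x$ to about $1/n$, which affects only the logarithm. The most profitable lie therefore runs in the opposite direction to the bragging discussed in [1].

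## IV. VALUE OF SIDE INFORMATION

Theorem 1 compares a strategic user with a truthful one. The comparison in [1] is between two strategic users, only one of whom has side information. As there, let the competitors' reports $Y$ be random with a fixed distribution, and let a BSC user observe a variable $Z$ before reporting. Let $\bar R(Z)$ be the supremum of its expected rate over all reporting strategies, and let $\bar R_0$ be the same quantity without $Z$. Define $V_n$ as the supremum of $\bar R(Z)/\bar R_0$ over the user's channel and the joint law of $(Y,Z)$.

The example of Theorem 1 does not bound $V_n$ from below, because its competitors are predictable. We need one in which the right lie depends on $Y$.

*Theorem 3:* For the BSC, $V_n\le\Gamma_n$ for every $n\ge2$. For all sufficiently large $n$ we have $V_n\ge1+0.29/\ln n$, even when $Z$ is one fair bit. Hence $V_n=1+\Theta(1/\ln n)$.

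*Proof:* For each value of $Y$, every report yields at most $\Gamma_n$ times the truthful rate. Truthful reporting needs no side information, so $\bar R(Z)\le\Gamma_n\bar R_0$.

For the lower bound, define $\mu<\frac12$ by $H(\mu)=(\ln2)/n$, and put $L=\ln(1/\mu)\sim\ln n$. The user is noiseless. All competitors report $q=\nu\mu$, where $\nu$ is $\frac14$ or $100$ with equal probability, and $Z=\nu$. We measure rates in units of $H(\mu)$.

For fixed $0<\alpha\le\nu$, let $W(\alpha,\nu)$ be the user's rate when it reports $p'=\alpha\mu$ and is placed first. By Lemma 2, $\beta_1$ is the unique solution $\beta$ of

$$\frac{(n-1)\big(H(\beta*p')-H(p')\big)}{\ln2-H(\beta*q)}=\frac{(1-2p')H'(\beta*p')}{(1-2q)H'(\beta*q)}.\tag{23}$$

Uniformly for $y$ in compact subsets of $(0,\infty)$,

$$H(y\mu)=\mu y(L+1-\ln y)+O(\mu^2),\qquad H'(y\mu)=L-\ln y+O(\mu).$$

Put $\beta=\xi\mu$ with $\xi\in[\frac12,2]$. The left side of (23) minus the right side is then

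$$\xi-1-\frac1L\Big[(\xi+\alpha)\ln(\xi+\alpha)-\alpha\ln\alpha+\ln\frac{\xi+\nu}{\xi+\alpha}\Big]+O(L^{-2}).$$

For large $n$ this changes sign on $[\frac12,2]$, so the root lies there and satisfies $\xi=1+O(1/L)$. We may therefore set $\xi=1$ inside the bracket. Since $H(\xi\mu)/H(\mu)=\xi+O(L^{-2})$, we obtain

$$W(\alpha,\nu)=1+\frac{G(\alpha)+\ln(1+\nu)}{L}+O(L^{-2}),\qquad G(\alpha)=\alpha\ln\Big(1+\frac1\alpha\Big).\tag{24}$$

Two observations control all other reports.

- A report $p'\le\alpha\mu\le q$ yields at most $W(\alpha,\nu)$. If the user is placed first, this is the monotonicity in Lemma 2. Otherwise all $n$ reports are equal, and the $n$ intervals have equal reported rates. By (3), the first of them is the best for a noiseless user.
- A report $p'>q$ yields at most 1. The user receives the last interval. The competitors' common density $g_1$ has integral at most 1 over it, and integral $n-1$ over the rest. The interval thus carries at most a fraction $1/n$ of $\int_0^1g_1$. By (3), it carries at most the same fraction of $\int_0^1f_1=\ln2$.

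For large $n$, the best rate in state $\nu$ is therefore $W(\nu,\nu)$, and the informed user approaches it by reporting just below $q$. The uninformed user must make the same report in both states. If $p'\le\mu/4$, then in state $\nu=100$ it loses at least

$$W(100,100)-W(\tfrac14,100)=\frac{G(100)-G(\frac14)}{L}+O(L^{-2})>\frac{0.59}{L}.$$

If $p'>\mu/4$, then in state $\nu=\frac14$ it loses at least $W(\frac14,\frac14)-1>0.62/L$. Randomizing the report only averages these losses. Hence $\bar R(Z)-\bar R_0\ge0.295/L$, while $\bar R_0\le\bar R(Z)=1+O(1/L)$. The claim follows because $L\sim\ln n$. ∎

## V. CONCLUSIONS

We have determined how much one user can gain by misreporting to a proportionally fair manager, for any number of users of a binary symmetric or scalar Gaussian broadcast channel. In the two-user game of [1], the worst-case gain is about 12%, and no side information can improve on it. With many users of the binary channel, the worst-case gain and the largest relative benefit of side information both decay at the order $1/\ln n$. The leading constant is 1 for the gain. For side information we have only placed it between 0.29 and 1, and its exact value remains open, as does the gain available to coalitions.
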